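\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\calP}{\mathcal P}
\newcommand{\calC}{\mathcal C}
\newcommand{\calT}{\mathcal T}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{A Weight-Independent Approximation for\\ Constrained Correlation Clustering via Mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Unweighted constrained correlation clustering has a $(2+\eps)$-approximation, which is optimal under the Unique Games Conjecture. When the weights may differ by a factor $W$, all previous guarantees grow with $W$, and so does the integrality gap of the metric LP. We remove this dependence. For every fixed $W$, we give a deterministic polynomial-time $(7/3+\eps)$-approximation. It allows must-links, cannot-links, and negative pairs of arbitrarily large weight. If the positive graph is everywhere dense, or some optimum has a bounded number of nontrivial clusters, we obtain the optimal factor $2+\eps$ for every fixed $W$.

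The algorithm is a local search that inserts one cluster at a time. Because of the cannot-links, it can reproduce only part of an optimal cluster. We pay for the lost part with a \emph{mirror}: a set outside the cluster with the same edge statistics. A mutual refinement argument and an uncrossing argument show that the factor two lost to the constraints and the factor two lost to local search are mostly charged to different pairs.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of weighted correlation clustering consists of a set $V$ of $n$ vertices and two nonnegative costs for each pair $uv$. A partition $\calP$ of $V$ pays $a_{uv}$ if it separates the pair and $b_{uv}$ if it keeps the pair together. Write $\cost^+(\calP)$ and $\cost^-(\calP)$ for the totals of these two kinds, and $\cost(\calP)$ for their sum. In the usual signed formulation, a positive pair has $b_{uv}=0$ and a negative pair has $a_{uv}=0$.

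The constrained problem also has \emph{must-links}, which have to stay together, and \emph{cannot-links}, which have to be separated. We represent a cannot-link by $b_{uv}=\infty$. All other costs are rational. We assume that a feasible partition exists, and write $\OPT$ for the least cost of one. For $W\ge1$, call the instance \emph{$W$-bounded} if
\[
 a_{uv}\le W\qquad\text{and}\qquad a_{uv}+b_{uv}\ge1\qquad\text{for every pair }uv.
\]
This covers complete signed graphs with positive weights in $[1,W]$ and negative weights in $[1,\infty]$. It also covers probability weights, and cluster deletion with edge weights in $[1,W]$.

The unweighted problem is settled. After the factor $3$ of van Zuylen and Williamson~\cite{vzw} and the factor below $16/7$ of Azizeddin et al.~\cite{akv}, Cao and Xu~\cite{caoxu} reached $2+\eps$. No smaller constant is possible under the Unique Games Conjecture (UGC)~\cite{adriaens,akv,caoxu}. Cao and Xu asked whether their guarantee survives when the weights lie in $\{1,W\}$ for a fixed $W$. Ignoring the weights gives $(2+\eps)W$. Without must-links, the LP rounding of Jafarov et al.~\cite{jkmm} gives $3+2\ln W$, and they showed that the metric LP has integrality gap $\Omega(\log W)$. To our knowledge, no factor independent of $W$ was known, even for cluster deletion. We obtain one that is within $1/3$ of the hardness threshold.

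\begin{theorem}\label{thm:main}
For all fixed $W\ge1$ and $\eps>0$, there is a deterministic polynomial-time algorithm that finds a feasible partition of cost at most $(7/3+\eps)\OPT$ in every $W$-bounded instance.
\end{theorem}

Only the running time depends on $W$. Some dependence is necessary: if $W$ is part of the input, then no constant factor is achievable under the UGC~\cite[Section~8]{caoxu}. For two classes of instances we close the remaining gap. Let $d(v)=\sum_u a_{uv}$ be the positive degree of $v$.

\begin{theorem}\label{thm:dense}
Fix $W\ge1$ and $\eps>0$. Suppose we are given an integer $k\ge1$ and a $W$-bounded instance in which some optimal partition has at most $k$ nonsingleton clusters, or in which $d(v)\ge n/k$ for all $v$. Then a feasible partition of cost at most $(2+\eps)\OPT$ can be found deterministically, in time $n^{O(k)}$ times a polynomial in the input size.
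\end{theorem}

The hard instances of~\cite{caoxu} satisfy $d(v)\ge n/2$, so the factor in Theorem~\ref{thm:dense} is optimal under the UGC. This answers the question of Cao and Xu for both classes. For general $W$-bounded instances we do not determine the exact factor, which remains between $2$ and $7/3$.

Theorem~\ref{thm:main} also has a consequence for incomplete graphs, and thus for multicut. To derive it, add $\eps/2$ to every $b_{uv}$ and multiply all costs by $2/\eps$.

\begin{corollary}
Fix $0<\eps\le1$. In any instance with all $a_{uv}\le1$, one can find in polynomial time a feasible partition whose cost is at most $(7/3+\eps)\cost(\calC)+\eps\sum_{C\in\calC}|C|^2$ for every feasible partition $\calC$.
\end{corollary}

\paragraph{Our techniques.}
The Repulsion analysis of~\cite{caoxu} pays for cutting one edge of a two-edge path with the potential of the other edge. This exchange is sensitive to the ratio of their weights. We never exchange individual edges. Instead we sort vertices into a constant number of types, and exchange two sets only when they have equally many vertices of each type. Such sets have nearly the same weighted edge statistics, so $W$ affects only the number of types.

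Three further ideas lead to Theorem~\ref{thm:main}. First, a vertex cover LP reproduces an optimal cluster except for a part that has a mirror outside the cluster. Second, refining the types of different clusters against each other prevents two mirrors from both claiming a pair in full. Third, the analysis gives up some vertices voluntarily, and chooses them by uncrossing a submodular function.

\paragraph{Related work.}
Puleo and Milenkovic~\cite{pm} studied the case $W=1$ of our cost model. Without hard constraints, the cluster LP of Cao et al.~\cite{clusterlp} can be approximated for weights in a fixed positive range~\cite{gss} and for pseudometric weights~\cite{fll}, which gives the factor $2+\eps$. Under the UGC this route is closed once cannot-links are present~\cite{akv,kkv}.

Local search by inserting a cluster is due to Cohen-Addad et al.~\cite{combinatorial}, and its factor-two analysis parallels that of expansion moves~\cite{bvz}. Searching under a modified objective goes back to Khanna et al.~\cite{kmsv}. Our types are a local, spectral form of weak regularity~\cite{fk}, and our refinement uses the stopping rule of strong regularity~\cite{afks}. Rounding at one half comes from vertex cover~\cite{nt}. The uncrossing step was suggested by the $k$-submodular inequality for the star metric~\cite{hk}. We remove must-links by the true-twin replacement of~\cite{caoxu}.

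\section{Overview of techniques and main ideas}\label{sec:overview}

Let $\calP$ be the current partition and $\calC$ a near-optimal one. Call a pair \emph{short} if $\calP$ keeps it together and \emph{long} otherwise. Call it \emph{crossing} if $\calC$ separates it. In this overview we discuss only the costs $a_{uv}$.

\subsection{Two sources of loss}
Suppose that we could insert any cluster of $\calC$ into $\calP$, and that no such insertion helped. Summing these inequalities bounds the cost of $\calP$ by charging each short crossing pair twice and each long crossing pair once.

Finding the clusters of $\calC$, however, is as hard as vertex cover. Suppose that a type has $c$ vertices in a cluster $C$ and $c'$ vertices outside it. We can find a set free of cannot-links that has $c-\min\{c,c'\}$ vertices of this type, simultaneously for all types. So we may think of $C$ as a \emph{kept} part $K$ and a \emph{lost} part $I$, where $I$ has $\min\{c,c'\}$ vertices of each type. There is room outside $C$ for a set $Y$ with the same type counts as $I$. This is the mirror. The pairs between $K$ and $I$ weigh about as much as those between $K$ and $Y$, and the latter are crossing.

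A crossing pair can be charged in this way by both of its clusters. The direct bound is therefore four: the two factors of two multiply.

\subsection{Where the factor $7/3$ comes from}
If two clusters both charge a pair, then each has mistaken a vertex of the other for a possible member. When this happens often, one cluster learns something from the types of the other. We refine until little more can be learned. After that, the extra charge is at most one.

To remove the extra charge from short pairs, we delete parts of the mirrors from the clusters that contain them. A deleted vertex no longer pays for leaving its short neighbors. This shifts charge to the long pairs. We get two bounds, and take a weighted average:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & weight & short crossing pair & long crossing pair\\
\midrule
insert the kept parts & $1/3$ & $3$ & $1+h$\\
insert the trimmed kept parts & $2/3$ & $2$ & $3-h$\\
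\bottomrule
\end{tabular}
\end{center}
Here $h\in[0,1]$ depends on the pair. Both averages are at most $7/3$.

\paragraph{Organization.}
Section~\ref{sec:reference} removes must-links and fixes $\calC$. Section~\ref{sec:types} constructs the types, and Section~\ref{sec:mirrors} the mirrors. Section~\ref{sec:charging} proves the two bounds in the table. Section~\ref{sec:search} gives the algorithm and proves both theorems.

\section{Must-links and the reference partition}\label{sec:reference}

We may assume that $\eps\le1$. Put $\gamma=\eps/50$ and $D=W/\gamma$. A small constant $\eta>0$, with $1/\eta$ an integer, is chosen last. \emph{In error terms, constants hidden by $O(\cdot)$ depend on $W$ and $\eps$ but not on $\eta$.}

For a symmetric weight function $w$ with zero diagonal and vectors $x,y\in\mathbb R^V$, write
\[
 w(x,y)=\sum_{u,v}w_{uv}x_uy_v,\qquad w(x)=\tfrac12w(x,x).
\]
A set stands for its indicator vector, and $0\cdot\infty=0$.

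\subsection{Removing must-links}
We follow~\cite{caoxu}. Between two must-link components, replace all values of $a$ by their average, and likewise for $b$. Inside a component, set $(a,b)=(1,0)$. Then drop the must-links. The new instance is $W$-bounded. On partitions that keep the components whole, the cost drops by a fixed nonnegative amount.

Any partition of the new instance can be made to keep a component whole at no extra cost. Indeed, its members have identical costs to all other vertices. Move them all to the cluster of the member that pays least for those pairs. Doing this for each component in turn shows that approximation factors transfer to the original instance. An original optimum remains optimal, and the minimum positive degree drops by a factor of at most $W$. Hence we may assume in both theorems that there are no must-links.

\subsection{The reference partition}

\begin{lemma}\label{lem:reference}
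Every optimal partition can be turned, by isolating vertices, into a partition $\calC$ with $\cost(\calC)\le(1+\eps/24)\OPT$ such that every vertex $v$ of a nonsingleton cluster $C$ satisfies
\begin{equation}\label{eq:degrees}
 |C|/4\le a(v,C)\le d(v)\le D|C|.
\end{equation}
\end{lemma}
\begin{proof}
While a nonsingleton cluster $C$ has a vertex $v$ with $a(v,C)<b(v,C)$ or $a(v,C)<\gamma d(v)$, isolate $v$. Each step adds at most $\gamma d(v)$ to the cost. The positive degrees of the isolated vertices sum to at most $2\cost(\calC)$. Thus $\cost(\calC)\le\OPT/(1-2\gamma)\le(1+\eps/24)\OPT$. At the end, $2a(v,C)\ge a(v,C)+b(v,C)\ge|C|-1\ge|C|/2$, and $\gamma d(v)\le a(v,C)\le W|C|$.
\end{proof}

Fix $\calC=\{C_1,C_2,\dots\}$ and put $s_j=|C_j|$. Fix also a feasible partition $\calP\ne\calC$, which the algorithm knows, and put
\[
 B=\cost(\calP)+\cost(\calC).
\]
Write $a=S+L$ and $b=b_S+b_L$ for the restrictions to short and long pairs. Then $\cost^+(\calP)=L(V)$ and $\cost^-(\calP)=b_S(V)$. Let $S_\times$ and $L_\times$ be the total $S$-weight and $L$-weight of crossing pairs, so $\cost^+(\calC)=S_\times+L_\times$.

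Choose $P_j\in\calP\cup\{\varnothing\}$ minimizing $\delta_j=|C_j\triangle P_j|$. Each vertex of $C_j$ lies in at least $\delta_j$ pairs on which $\calP$ and $\calC$ disagree. Each such pair contributes $a_{uv}+b_{uv}\ge1$ to $B$. Therefore
\begin{equation}\label{eq:budget}
 B\ge1,\qquad \sum_js_j\delta_j\le2B.
\end{equation}
This inequality will make all our errors relative, so we need no preclustering.

\section{Regions and types}\label{sec:types}

\subsection{A small region around each cluster}
Put $q=\lceil8W\ln(16W)\rceil$ and $\Lambda=200qD^2$. For $2\le s\le n$, let $V_s=\{v:d(v)\le Ds\}$. For a tuple $Q\in V_s^q$, define
\[
 N=\{u\in V_s:a_{ux}\ge1/8\text{ for some }x\in Q\},\qquad
 R(s,Q)=\{v\in V_s:a(v,N)\ge s/8\}.
\]
The degree bound gives $|N|\le8qDs$ and $|R(s,Q)|\le8D|N|\le64qD^2s$.

\begin{lemma}\label{lem:regions}
Put $R_j=C_j$ for singleton clusters. For the other clusters, one can choose regions $R_j=R(s_j,Q_j)\supseteq C_j$ so that
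\[
 \sum_j\omega_j\delta_j\le2\Lambda B,\qquad\text{where}\quad
 \omega_j=|R_j|+\sum_l|R_l\cap C_j|.
\]
\end{lemma}
\begin{proof}
Draw $Q_j$ uniformly from $C_j^q$, and let $N_j$ be the corresponding set $N$. By~\eqref{eq:degrees}, each $v\in C_j$ has at least $s_j/(8W)$ vertices $x\in C_j$ with $a_{vx}\ge1/8$. Hence $\Prob[v\notin N_j]\le1/(16W)$. With probability at least $1/2$ we have $|C_j\setminus N_j|\le s_j/(8W)$. Condition on this event. It gives $a(v,N_j)\ge s_j/8$ for all $v\in C_j$, so $C_j\subseteq R_j$.

Vertices with $d(v)=0$ lie in none of these sets. Any vertex $v$ in $N_j$ or $R_j$ satisfies $s_j\ge d(v)/D$. Markov's inequality, with a factor two for the conditioning, therefore gives
\[
 \Prob[u\in N_j]\le16qD\,\frac{a(u,C_j)}{d(u)},\qquad
 \Prob[v\in R_j]\le\frac{8D}{d(v)}\sum_ua_{uv}\Prob[u\in N_j].
\]
Sum over $j$. Each vertex lies in at most $128qD^2+1$ regions in expectation, counting its possible singleton region. So $\omega_j$ has expectation at most $\Lambda s_j$, and~\eqref{eq:budget} finishes the proof.
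\end{proof}

\subsection{Types inside a region}
Fix $R=R(s,Q)$ and $P\in\calP\cup\{\varnothing\}$. Vectors on $R$ are extended by zero to $V$. The \emph{deviation} of $x\in[0,1]^R$ is
\[
 \nu(x)=\min\{\|x\|_1,\ \|x-\ind_{P\cap R}\|_1\}.
\]
Given a partition of $R$ into types, two vectors are \emph{similar} if they have the same sum on every type.

\begin{lemma}\label{lem:types}
One can compute in polynomial time a partition of $R$ into a constant number of types, each inside or disjoint from $P$, with the following property. If $x,x',y\in[0,1]^R$ and $x,x'$ are similar, then $\nu(x)=\nu(x')$, and for each $w\in\{S,L,a\}$,
\[
 |w(x,V)-w(x',V)|\le\eta s\,\nu(x),\qquad
 |w(x,y)-w(x',y)|\le\eta s\,(\nu(x)+\nu(y)).
\]
\end{lemma}
\begin{proof}
Put $\eta'=\eta/4$ and $\zeta=(\eta'/(W\Lambda))^2$. The restriction of $w$ to $R\times R$ has Frobenius norm at most $W\Lambda s$. Call one of its eigenvalues large if its absolute value exceeds $\eta's$. There are at most $1/\zeta$ large eigenvalues, and their absolute values sum to at most $\eta's/\zeta$. By Cauchy--Schwarz, a unit eigenvector $e$ for a large eigenvalue has entries of absolute value at most $W\sqrt{|R|}/(\eta's)\le W\Lambda/(\eta'\sqrt{|R|})$.

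Split $R$ according to $P$. Split further, for each $w$, so that within a type the numbers $w(v,V)$ and $w(v,P\cap R)$ vary by at most $\eta's$, and each such $e$ in an orthonormal eigenbasis varies by at most $\zeta/\sqrt{|R|}$. Since $d(v)\le Ds$ on $R$, a constant number of types suffices. (Inverse-polynomial numerical error in the eigendecomposition is absorbed by decreasing $\eta'$.)

Each of the two norms defining $\nu(x)$ is determined by the type sums of $x$. Thus $\nu(x)=\nu(x')$, and $f=x-x'$ satisfies $\|f\|_1\le2\nu(x)$. As $f$ sums to zero on each type, both $|w(f,V)|$ and $|w(f,P\cap R)|$ are at most $\eta's\|f\|_1$. For the same reason, $|\langle f,e\rangle|\le\zeta\|f\|_2$. Separating large and small eigenvalues gives, for $g\in[-1,1]^R$,
\[
 |w(f,g)|\le2\eta's\|f\|_2\|g\|_2\le\eta's(\|f\|_1+\|g\|_1).
\]
Apply this to whichever of $g=y$ and $g=y-\ind_{P\cap R}$ has norm $\nu(y)$.
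\end{proof}

A \emph{base partition} of $V$ consists of the types for some triple $(s,Q,P)$ together with the class $V\setminus R$. We also count each $\{\{v\},V\setminus\{v\}\}$ as a base partition. All base partitions can be listed in polynomial time. The base partition \emph{of $C_j$} is the one for $(s_j,Q_j,P_j)$, or $\{C_j,V\setminus C_j\}$ if $s_j=1$. For $s_j\ge2$, write $\nu_j$ for the corresponding deviation.

\section{Mutual refinement and mirrors}\label{sec:mirrors}

\subsection{Refining the types}
Let $\calT_j$ be a partition of $V$ that refines the base partition of $C_j$. Let $z_j(v)$ be the density of $C_j$ in the class of $\calT_j$ containing $v$. Define $z_{j|l}$ in the same way, using the common refinement of $\calT_j$ and $\calT_l$. Since distinct clusters are disjoint,
\begin{equation}\label{eq:disjoint}
 z_{j|l}(v)+z_{l|j}(v)\le1\qquad(j\ne l).
\end{equation}
Put $\Delta_j=\max_l\|z_{j|l}-z_j\|_2^2$. Call a partition \emph{admissible} if it is the common refinement of at most $2^{1/\eta^2}$ base partitions. There are polynomially many admissible partitions, each with a constant number of classes.

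\begin{lemma}\label{lem:refine}
The partitions $\calT_j$ can be chosen admissible and with $\sum_j\omega_j\Delta_j\le2\Lambda\eta^2B$.
\end{lemma}
\begin{proof}
Start from the base partitions. In each round, simultaneously replace every $\calT_j$ by its common refinement with a partition $\calT_l$ attaining $\Delta_j$. The vector $z_j$ is the orthogonal projection of $\ind_{C_j}$ onto the vectors that are constant on classes. So the round decreases $\|\ind_{C_j}-z_j\|_2^2$ by exactly $\Delta_j$.

Initially this quantity is at most $\delta_j$: it is zero for a singleton, and otherwise $\ind_{P_j\cap R_j}$ is constant on classes. By Lemma~\ref{lem:regions}, the sum of $\sum_j\omega_j\Delta_j$ over the first $1/\eta^2$ rounds is at most $2\Lambda B$. Take the partitions at the start of the round with the smallest term.
\end{proof}

\subsection{Kept parts, lost parts, and mirrors}
Fix these partitions. To avoid divisibility issues, the analysis regards each vertex $v$ as an interval of \emph{points} $(v,\theta)$, $0\le\theta<1$. A pair of points inherits the costs of its vertices. A measurable set $A$ of points stands for the vector of its masses over the vertices, and $|A|$ is its total mass. Then $w(A,A')$ is the integral of $w$ over $A\times A'$, so we can argue about pairs of points as we would about pairs of vertices.

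Let $r(z)=\min\{1,z/(1-z)\}$, with $r(1)=1$. This function is nondecreasing and $4$-Lipschitz. Define the lost part, the kept part, and the mirror of $C_j$ by
\begin{align*}
 I_j&=\{(v,\theta):v\in C_j,\ \theta<r(1-z_j(v))\},\qquad K_j=C_j\setminus I_j,\\
 Y_j&=\{(v,\theta):v\notin C_j,\ \theta<r(z_j(v))\}.
\end{align*}
If a class $\tau\in\calT_j$ has $c$ vertices in $C_j$, then
\begin{equation}\label{eq:counts}
 |I_j\cap\tau|=|Y_j\cap\tau|=\min\{c,|\tau|-c\},\qquad |K_j\cap\tau|=(2c-|\tau|)_+.
\end{equation}
In particular, $Y_j\subseteq R_j$, and $I_j$ and $Y_j$ are empty if $s_j=1$. For $s_j\ge2$ they are similar. Since every class in $R_j$ is inside or disjoint from $P_j$,
\begin{equation}\label{eq:small}
 |I_j|=|Y_j|\le\delta_j,\qquad \nu_j(C_j)\le\delta_j,\qquad \nu_j(K_j)\le2\delta_j.
\end{equation}

All clusters use the same coordinate $\theta$. As a result, a mirror rarely meets the kept part of a cluster with which it interacts heavily. Call a pair of points \emph{exceptional} if, for some $j\ne l$, one point lies in $Y_j\cap K_l$ and the other lies in $Y_l\cap C_j$ or in $Y_j\cap C_l$.

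\begin{lemma}\label{lem:exceptional}
The exceptional pairs have total $a$-weight $O(\eta B)$.
\end{lemma}
\begin{proof}
The mass of $Y_j\cap K_l$ over a vertex $v\in R_j\cap C_l$ is $\bigl(r(z_j(v))-r(1-z_l(v))\bigr)_+$. By~\eqref{eq:disjoint}, this is at most
\[
 4\bigl(z_j(v)+z_l(v)-1\bigr)_+\le4|z_{j|l}(v)-z_j(v)|+4|z_{l|j}(v)-z_l(v)|.
\]
Using $4t\le4\eta+t^2/\eta$, we obtain
\[
 |Y_j\cap K_l|\le8\eta|R_j\cap C_l|+(\Delta_j+\Delta_l)/\eta.
\]
The weight in question is at most $W\sum_{j\ne l}|Y_j\cap K_l|\,\bigl(|Y_l\cap C_j|+|Y_j\cap C_l|\bigr)$. The first term of the last display contributes at most
\[
 8W\eta\sum_j(s_j+|R_j|)|Y_j|\le8W\eta\sum_j\omega_j\delta_j.
\]
The second contributes at most $(2W/\eta)\sum_j\omega_j\Delta_j$, because each mirror lies in its region. Lemmas~\ref{lem:regions} and~\ref{lem:refine} bound both contributions by $O(\eta B)$.
\end{proof}

\section{Paying for the lost parts}\label{sec:charging}

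Put
\[
 F(x)=S(x,V)-S(x,x)-L(x).
\]
For a set $A$, this is $S(A,V\setminus A)-L(A)$, the change in $\cost^+$ when $A$ is inserted into $\calP$ as a new cluster. Summing over the reference clusters gives
\begin{equation}\label{eq:ideal}
 \sum_jF(C_j)=2S_\times+L_\times-\cost^+(\calP).
\end{equation}
Let $O_j=V\setminus(C_j\cup Y_j)$ be the set of points outside both the cluster and its mirror.

\subsection{Trimming by uncrossing}

\begin{lemma}\label{lem:uncross}
There are sets $Y_j^*\subseteq Y_j$ such that, with $X=\bigcup_jY_j^*$,
\[
 \sum_jF(K_j\setminus X)\le\sum_jF(C_j)+
 \sum_j\Bigl[L(K_j,Y_j^*)+\tfrac12L(I_j,Y_j)+L(I_j\setminus X,O_j)\Bigr]+O(\eta B).
\]
\end{lemma}
\begin{proof}
For a set $T$ contained in $I_j$ or in $Y_j$, define
\[
 g_j(T)=a(T,K_j)-S\bigl(T,V\setminus(K_j\cup T)\bigr)-L(T,O_j).
\]
This is a continuous function of the mass vector of $T$, so some $T_j^*$ maximizes it over the subsets of $I_j$. By~\eqref{eq:counts}, we can choose $Y_j^*\subseteq Y_j$ with the same mass as $T_j^*$ in every class. The function $g_j(T)$ is a fixed combination of terms $w(T,A)$ with $A\in\{V,C_j,K_j,Y_j,T\}$. Hence Lemma~\ref{lem:types} and~\eqref{eq:small} give
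\begin{equation}\label{eq:mirror}
 g_j(I_j\setminus X)\le g_j(T_j^*)\le g_j(Y_j^*)+O(\eta s_j\delta_j).
\end{equation}

Let $\widetilde F$ be obtained from $F$ by ignoring every long pair whose two points lie in the same lost part. It is submodular on sets of points, being a cut function minus a nonnegative induced weight. It agrees with $F$ on subsets of $K_j$. For $T\subseteq I_j$, we have
\[
 \widetilde F(K_j)-\widetilde F(K_j\cup T)=g_j(T)+L(T,O_j).
\]
The sets $K_j$ and $C_j\setminus X$ have intersection $K_j\setminus X$ and union $K_j\cup(I_j\setminus X)$. Submodularity therefore yields
\begin{equation}\label{eq:submodular}
 F(K_j\setminus X)\le\widetilde F(C_j\setminus X)+g_j(I_j\setminus X)+L(I_j\setminus X,O_j).
\end{equation}

We next determine how deleting $X$ changes $\sum_j\widetilde F(C_j)$. Three kinds of pairs contribute, each in proportion to its weight.
\begin{enumerate}
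\item A short pair inside a cluster contributes $+1$ if exactly one of its points is in $X$. That point lies in some $Y_j^*$, so the cluster is not $C_j$. The other point then lies outside $K_j\cup Y_j^*$. The total is at most $\sum_jS\bigl(Y_j^*,V\setminus(K_j\cup Y_j^*)\bigr)$.
\item A short crossing pair contributes $-1$ for each of its points in $X$. The total is at most $-\sum_jS(Y_j^*,K_j)$. No point is counted twice for the same pair, since the other point determines $j$.
\item A long pair inside $C_l$ but not inside $I_l$ contributes $+1$ if it has a point in some $Y_j^*$. Here $j\ne l$. If the other point lies in $Y_j$, then the pair is exceptional. Otherwise that point lies in $O_j$. The total is at most $\sum_jL(Y_j^*,O_j)+O(\eta B)$.
\end{enumerate}
By the definition of $g_j$, these bounds add up to
\[
 \sum_j\widetilde F(C_j\setminus X)\le\sum_j\Bigl[\widetilde F(C_j)+L(K_j,Y_j^*)-g_j(Y_j^*)\Bigr]+O(\eta B).
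\]
Substitute this into the sum of~\eqref{eq:submodular} over $j$. By~\eqref{eq:mirror} and~\eqref{eq:budget}, the terms involving $g_j$ total at most $O(\eta B)$. Finally, Lemma~\ref{lem:types} gives
\[
 \widetilde F(C_j)=F(C_j)+L(I_j)\le F(C_j)+\tfrac12L(I_j,Y_j)+O(\eta s_j\delta_j).\qedhere
\]
\end{proof}

\subsection{The charges to one pair}
With $X$ from Lemma~\ref{lem:uncross}, define the two losses
\[
 \ell_1=\sum_j\bigl[a(C_j)-a(K_j)\bigr],\qquad
 \ell_2=\sum_j\bigl[F(K_j\setminus X)-F(C_j)\bigr].
\]

\begin{lemma}\label{lem:charges}
We have $\ell_1\le S_\times+L_\times+O(\eta B)$ and $\ell_1+2\ell_2\le S_\times+4L_\times+O(\eta B)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:types},
\[
 a(C_j)-a(K_j)=a(K_j,I_j)+a(I_j)\le a(K_j,Y_j)+\tfrac12a(I_j,Y_j)+O(\eta s_j\delta_j).
\]
So this bound on $\ell_1$, like the bound on $\ell_2$ in Lemma~\ref{lem:uncross}, charges only crossing pairs. Consider points $u\in C_i$ and $v\in C_j$ with $i\ne j$. Let $h=h_i+h_j$ be the coefficient of their pair in the first bound. Let $h'=h_i'+h_j'$ be the coefficient in the second bound, which applies only if the pair is long. Explicitly,
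\begin{align*}
 h_i&=\ind[u\in K_i,\ v\in Y_i]+\tfrac12\ind[u\in I_i,\ v\in Y_i],\\
 h_i'&=\ind[u\in K_i,\ v\in Y_i^*]+\tfrac12\ind[u\in I_i,\ v\in Y_i]+\ind[u\in I_i\setminus X,\ v\notin Y_i],
\end{align*}
and symmetrically for $j$. Both $h$ and $h'$ are at most two, so exceptional pairs contribute $O(\eta B)$. For the remaining pairs there are four cases, up to symmetry.
\begin{enumerate}
\item If $v\in Y_i$ and $u\in Y_j$, then $u\in I_i$ and $v\in I_j$, as the pair is not exceptional. Thus $h=h'=1$.
\item If $v\in Y_i$, $u\notin Y_j$, and $u\in K_i$, then $h=1$. Also $h'=\ind[v\in Y_i^*]+\ind[v\in I_j\setminus X]\le1$, because $Y_i^*\subseteq X$.
\item If $v\in Y_i$, $u\notin Y_j$, and $u\in I_i$, then $h=1/2$ and $h'\le3/2$.
\item If $v\notin Y_i$ and $u\notin Y_j$, then $h=0$ and $h'\le2$.
\end{enumerate}
In every case $h\le1$ and $h+h'\le2$, and hence $h+2h'\le4$.
\end{proof}

\section{The local search}\label{sec:search}

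We minimize the modified objective
\[
 \Psi(\calP)=\cost^+(\calP)+2\cost^-(\calP).
\]
The sets $K_j$ and $K_j\setminus X$ are unknown to the algorithm. It guesses their masses in each class and constructs feasible substitutes with the same masses.

\subsection{The moves}
For $x\in[0,1]^V$, put $t_{uv}=(x_u+x_v-1)_+$. Define two convex piecewise-linear functions, with sums over unordered pairs:
\[
 N_2(x)=\sum_{uv\text{ long}}b_{uv}t_{uv},\qquad
 N_1(x)=N_2(x)+\sum_{uv\text{ short}}b_{uv}\Bigl(\tfrac32t_{uv}-\tfrac34(x_u+x_v)\Bigr).
\]
Every cannot-link is long, so its infinite coefficient amounts to the constraint $x_u+x_v\le1$.

A \emph{guess} consists of an admissible partition $\calT$ and, for each class $\tau$, two numbers: an integer $0\le c_\tau\le|\tau|$, and a multiple $k_\tau$ of $\eta/n^3$ with $0\le k_\tau\le(2c_\tau-|\tau|)_+$. There are polynomially many guesses. For each guess and each $m\in\{1,2\}$, construct a \emph{move of kind $m$} as follows.
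\begin{enumerate}
\item Minimize $N_m(x)$ subject to $\sum_{v\in\tau}x_v=c_\tau$ for all $\tau$. Skip the move if this LP is infeasible.
\item Choose $p$ with $0\le p_v\le(2x_v-1)_+$ and $\sum_{v\in\tau}p_v=k_\tau$ for all $\tau$. This is possible because $\sum_{v\in\tau}(2x_v-1)_+\ge(2c_\tau-|\tau|)_+$.
\item Open a new cluster and treat the vertices independently. Vertex $v$ joins the new cluster with probability $p_v$. If $m=1$, it becomes a singleton with probability $x_v-p_v$. Otherwise it stays where it is.
\end{enumerate}
Only vertices with $x_v>1/2$ can join the new cluster, so every outcome is feasible. Since $\Psi$ is a sum over pairs, the method of conditional expectations finds an outcome that is no worse than the mean.

\begin{lemma}\label{lem:move}
A move of kind $1$ changes $\Psi$ by at most $F(x)+a(x)-a(p)+2N_1(x)$. A move of kind $2$ changes $\Psi$ by at most $F(p)+2N_2(x)$.
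\end{lemma}
\begin{proof}
In both kinds, a long pair is joined with probability $p_up_v\le t_{uv}$. In kind $2$, a short pair is separated with probability $p_u+p_v-2p_up_v$. This gives the second claim, after discarding the savings in $b$.

In kind $1$, a short pair is separated with probability
\[
 x_u+x_v-x_ux_v-p_up_v=(x_u+x_v-2x_ux_v)+(x_ux_v-p_up_v).
\]
So the expected change in $\cost^+$ is $F(x)+a(x)-a(p)$. With $\sigma=x_u+x_v$, we have $x_ux_v\le\sigma^2/4\le\sigma/4+t_{uv}/2$. The displayed probability is therefore at least $\frac34\sigma-\frac32t_{uv}$, and the expected change in $\cost^-$ is at most $N_1(x)$.
\end{proof}

\begin{lemma}\label{lem:sum}
For each cluster $C_j$, there are moves of kinds $1$ and $2$ whose changes $\psi_{j,1},\psi_{j,2}$ in $\Psi$ satisfy
\[
 \sum_j\Bigl(\tfrac13\psi_{j,1}+\tfrac23\psi_{j,2}\Bigr)\le\tfrac73\cost(\calC)-\cost(\calP)+O(\eta B).
\]
\end{lemma}
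\begin{proof}
For both moves take $\calT=\calT_j$ and $c_\tau=|C_j\cap\tau|$. Then $\ind_{C_j}$ is feasible for the LP. The respective optima satisfy
\[
 N_1(x)\le b_L(C_j)-\tfrac34b_S(C_j,V\setminus C_j),\qquad N_2(x)\le b_L(C_j).
\]
The vectors $x$ and $p$ vanish outside $R_j$. If $s_j=1$, then the guess determines them exactly, and no use of Lemma~\ref{lem:types} is needed below.

For kind $1$, take $k_\tau=(2c_\tau-|\tau|)_+$. Then $x$ is similar to $C_j$, and $p$ is similar to $K_j$. Lemmas~\ref{lem:types} and~\ref{lem:move}, with~\eqref{eq:budget} and~\eqref{eq:small}, give
\begin{equation}\label{eq:kind1}
 \sum_j\psi_{j,1}\le\sum_jF(C_j)+\ell_1+2\sum_jb_L(C_j)
 -3\Bigl(\cost^-(\calP)-\sum_jb_S(C_j)\Bigr)+O(\eta B).
\end{equation}

For kind $2$, let $k_\tau$ be $|(K_j\setminus X)\cap\tau|$ rounded down to a multiple of $\eta/n^3$. Then $p$ is similar to a subset $K_j'$ of $K_j\setminus X$ that misses mass at most $\eta/n^2$. The partial derivatives of $F$ have absolute value at most $Wn$. So this rounding changes the sum of the $F$-values by at most $W\eta=O(\eta B)$.

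We must also bound the deviation $\nu_j(K_j')\le2\delta_j+|C_j\cap X|+\eta/n^2$. Suppose that $s_j\ge2$ and that a point of $C_j\cap Y_l$ lies over $v$. By~\eqref{eq:degrees} and the definition of $R_l$, we have $s_j\le4d(v)\le4Ds_l$. Hence
\[
 \sum_{j:\,s_j\ge2}s_j|C_j\cap X|\le4D\sum_ls_l|Y_l|\le8DB.
\]
The errors from Lemma~\ref{lem:types} again total $O(\eta B)$, and
\begin{equation}\label{eq:kind2}
 \sum_j\psi_{j,2}\le\sum_jF(C_j)+\ell_2+2\sum_jb_L(C_j)+O(\eta B).
\end{equation}

Add one third of~\eqref{eq:kind1} to two thirds of~\eqref{eq:kind2}. By~\eqref{eq:ideal} and Lemma~\ref{lem:charges}, the terms involving $a$ sum to at most
\[
 2S_\times+L_\times-\cost^+(\calP)+\tfrac13(S_\times+4L_\times)+O(\eta B)
 =\tfrac73\cost^+(\calC)-\cost^+(\calP)+O(\eta B).
\]
The terms involving $b$ sum to
\[
 2\sum_jb_L(C_j)+\sum_jb_S(C_j)-\cost^-(\calP)\le2\cost^-(\calC)-\cost^-(\calP).\qedhere
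\]
\end{proof}

\subsection{Proofs of the main theorems}
Choose $\eta=\eta(W,\eps)$ so small that the terms $O(\eta B)$ in Lemma~\ref{lem:sum} and in~\eqref{eq:global} below are at most $\gamma B$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Remove the must-links and start from the partition into singletons. While $\Psi(\calP)>0$, construct all moves for $\calP$. Apply the best one if it decreases $\Psi$ by at least $\eps\Psi(\calP)/(10n)$, and stop otherwise. Each iteration takes polynomial time. The number of iterations is polynomial in the input size, since $\Psi$ decreases geometrically and its values have polynomial bit length.

Suppose that $\cost(\calP)>(7/3+\eps)\OPT$. Then $\calP\ne\calC$, and by Lemma~\ref{lem:reference} the bound in Lemma~\ref{lem:sum} is at most
\begin{align*}
 (7/3+\gamma)\cost(\calC)-(1-\gamma)\cost(\calP)
 &\le(7/3+\eps/8)\OPT-(1-\gamma)\cost(\calP)\\
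 &\le-\eps\cost(\calP)/5\le-\eps\Psi(\calP)/10.
\end{align*}
There are at most $n$ reference clusters, so some move meets the threshold. Thus the algorithm stops only when $\cost(\calP)\le(7/3+\eps)\OPT$. Finally, gather the must-link components as in Section~\ref{sec:reference}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Under either hypothesis, $\calC$ can be chosen with $O(k)$ nonsingleton clusters. In the first case, Lemma~\ref{lem:reference} creates no new ones. In the second,~\eqref{eq:degrees} shows that each has size $\Omega(n/k)$.

Given $\calP\ne\calC$, guess $\calT_j$ and the counts $c_\tau=|C_j\cap\tau|$ for all these clusters at once. There are $n^{O(k)}$ possibilities. Find vectors $x^j\in[0,1]^V$ with these class sums, and with $\sum_jx_v^j\le1$ for every $v$, that minimize
\[
 \sum_j\sum_{uv}b_{uv}(x_u^j+x_v^j-1)_+.
\]
For the correct guess, the minimum is at most $\cost^-(\calC)$. Obtain $p^j$ from $x^j$ as in Step~2, with $k_\tau=(2c_\tau-|\tau|)_+$. Independently put each vertex $v$ into cluster $j$ with probability $p^j_v$, and make it a singleton with the remaining probability. Every outcome is feasible. Each $p^j$ is similar to $K_j$, so by Lemmas~\ref{lem:types} and~\ref{lem:charges} the expected cost is at most
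\begin{equation}\label{eq:global}
 a(V)-\sum_ja(p^j)+\cost^-(\calC)\le\cost(\calC)+\ell_1+O(\eta B)\le2\cost(\calC)+O(\eta B).
\end{equation}
Conditional expectations thus give a partition of cost at most $(2+\gamma)\cost(\calC)+\gamma\cost(\calP)$. If $\cost(\calP)>(2+\eps)\OPT$, this is at most $(1-\eps/5)\cost(\calP)$. Start from the singletons, and replace $\calP$ by the best partition found until the cost is zero or no such decrease occurs.
\end{proof}

\section{Concluding remarks}
For every fixed $W$, the optimal approximation factor on $W$-bounded instances lies in $[2,7/3]$, assuming the UGC. Our analysis exceeds two on short crossing pairs that meet a mirror, when we do not trim, and on long crossing pairs between two lost parts, when we do. Inserting all clusters at once avoids both losses, as in Theorem~\ref{thm:dense}. We do not know whether they can be avoided in polynomial time when the number of clusters is unbounded.

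The exponent of our running time grows rapidly with $W/\eps$. It would be interesting to obtain the same guarantee in time $f(W,\eps)\,n^{O(1)}$.

\begin{thebibliography}{99}
\bibitem{adriaens} F.~Adriaens. CKR partitions and lower bounds for constrained correlation clustering and variants. arXiv:2608.08291, 2026.
\bibitem{afks} N.~Alon, E.~Fischer, M.~Krivelevich, and M.~Szegedy. Efficient testing of large graphs. \emph{Combinatorica}, 20(4):451--476, 2000.
\bibitem{akv} S.~Azizeddin, E.~Kipouridis, and N.~Varma. Constrained correlation clustering: Towards optimality. arXiv:2608.05700, 2026.
\bibitem{bvz} Y.~Boykov, O.~Veksler, and R.~Zabih. Fast approximate energy minimization via graph cuts. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 23(11):1222--1239, 2001.
\bibitem{clusterlp} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl. Understanding the cluster linear program for correlation clustering. In \emph{STOC}, pages 1605--1616, 2024.
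\bibitem{caoxu} Y.~Cao and Y.~Xu. Optimal approximation for constrained correlation clustering via Repulsion. arXiv:2611.04784, 2026.
\bibitem{combinatorial} V.~Cohen-Addad, D.~R. Lolck, M.~Pilipczuk, M.~Thorup, S.~Yan, and H.~Zhang. Combinatorial correlation clustering. In \emph{STOC}, pages 1617--1628, 2024.
\bibitem{fll} C.~Fan, D.~Lee, and E.~Lee. Pseudometric-weighted correlation clustering via spectral preclustering. arXiv:2609.17403, 2026.
\bibitem{fk} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19(2):175--220, 1999.
\bibitem{gss} D.~Garc\'ia-Soriano and A.~Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.
\bibitem{hk} A.~Huber and V.~Kolmogorov. Towards minimizing $k$-submodular functions. In \emph{ISCO}, 2012.
\bibitem{jkmm} J.~Jafarov, S.~Kalhan, K.~Makarychev, and Y.~Makarychev. Correlation clustering with asymmetric classification errors. In \emph{ICML}, 2020.
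\bibitem{kkv} A.~Kalavas, E.~Kipouridis, and N.~Varma. Towards better-than-2 approximation for constrained correlation clustering. In \emph{ICML}, 2025.
\bibitem{kmsv} S.~Khanna, R.~Motwani, M.~Sudan, and U.~Vazirani. On syntactic versus computational views of approximability. \emph{SIAM J. Comput.}, 28(1):164--191, 1998.
\bibitem{nt} G.~L. Nemhauser and L.~E. Trotter. Vertex packings: Structural properties and algorithms. \emph{Math. Program.}, 8:232--248, 1975.
\bibitem{pm} G.~J. Puleo and O.~Milenkovic. Correlation clustering with constrained cluster sizes and extended weights bounds. \emph{SIAM J. Optim.}, 25(3):1857--1872, 2015.
\bibitem{vzw} A.~van Zuylen and D.~P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. \emph{Math. Oper. Res.}, 34(3):594--620, 2009.
\end{thebibliography}
\end{document}
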